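# A Short Proof of the Generalization Bound for Minimum Volume Set Estimation from Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the uniform deviation bound of Bertail, Ciołek and Clémençon for regenerative Markov chains. A counting argument compares the observed path with a deterministic number of regeneration blocks. Once the whole state space is added to the class of candidate sets, a single supremum controls both the blocks and the error of this comparison. No maximal inequality for partial sums, truncation or chaining is needed. The bound holds for every sample size, and the same argument gives the rate $\sqrt{(\log n)/n}$, where the original rate is slower than $n^{-1/4}$. The guarantees for minimum volume sets and for Harris recurrent chains follow.

## Preliminaries

Scott and Nowak [12] derived learning rates for minimum volume sets (MV-sets) from uniform bounds on the deviation of an i.i.d. empirical measure. Bertail, Ciołek and Clémençon [3, Theorem 1] obtained such a bound for regenerative chains whose cycle lengths have a finite $p$-th moment; see also their later article [5]. Our purpose is to prove that theorem more simply.

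The proof in [3] cuts the path into two incomplete blocks and a random number of complete ones, and removes the random index with the Montgomery-Smith inequality. It then symmetrizes in probability, which requires a minimal sample size. Finally it truncates the total block length, applies a moment inequality for independent sums twice, and optimizes the truncation level.

Bertail and Portier [4] combine the same decomposition with a maximal inequality, truncation and an entropy bound of Giné and Guillou. Under polynomial moments they bound the expected supremum. Their tail bound rests on [1] and needs exponential moments. More recently, Jerison [7] treated distribution functions under exponential tails, and Banerjee and Alquier [2] obtained Bernstein and PAC-Bayes bounds by truncation and optional stopping.

The proof below has two steps. Lemma 1 is a pathwise inequality that disposes of the random index and both incomplete blocks together. Lemma 2 bounds the one remaining supremum in $L^p$. Its approximation error and its fluctuation term are both multiples of the Euclidean norm of the block lengths, so nothing has to be truncated.

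The ingredients have classical origins. Replacing the number of cycles by its asymptotic value goes back to Doeblin's proof of the central limit theorem, where the error is controlled by a maximal inequality (see [9, Chapter 17]). Symmetrization followed by a single net is the textbook argument of [11, Chapter II] and [13, Sections 2.3–2.4]. The transfer of covering numbers from states to blocks is due to Levental [8], and we take the net with respect to the same pooled measure as [3]. The simplification lies in how these are combined. No result of [3] and no theorem on empirical processes is assumed.

### Background on Markov chain theory

Let $X=(X_i)_{i\ge0}$ be a positive Harris recurrent chain on a countably generated space $(E,\mathcal E)$, with kernel $\Pi$, initial law $\nu$ and stationary law $\mu$. We write $\mathbb P=\mathbb P_\nu$ and $\mathbb E=\mathbb E_\nu$, and $\|\cdot\|_p$ denotes the norm of $L^p(\mathbb P)$.

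**Definition 1.** *The chain is regenerative if it has an accessible atom, that is, a set $A\in\mathcal E$ with $\mu(A)>0$ on which $x\mapsto\Pi(x,\cdot)$ is constant.*

Let $\tau_A=\tau_A(1)<\tau_A(2)<\cdots$ be the times $i\ge1$ at which $X_i\in A$, and let $\mathbb P_A$ and $\mathbb E_A$ refer to the chain started in $A$. The occupation measure and the length of the $j$-th block are

$$S_j=\sum_{\tau_A(j)<i\le\tau_A(j+1)}\delta_{X_i},\qquad L_j=S_j(E),\qquad j\ge1 .$$

We write $S_j(f)=\int f\,dS_j$. Two standard facts will be used [9, Chapters 10 and 17]. By the strong Markov property, the blocks are i.i.d. and $L_1$ has the law of $\tau_A$ under $\mathbb P_A$. By Kac's formula,

$$\mathbb E[S_j(\Omega)]=m\,\mu(\Omega)\quad\text{for all }\Omega\in\mathcal E,\qquad\text{where } m=\mathbb E_A[\tau_A]\ge1. \tag{1}$$

**The Nummelin technique.** This paragraph is needed only for Theorem 3. For chains without an atom we work, as in [3], under a one-step minorization

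$$\Pi(x,\cdot)\ge\theta\,\Phi(\cdot)\quad\text{for all }x\in C, \tag{2}$$

where $\mu(C)>0$, $\theta\in(0,1)$ and $\Phi$ is a probability measure. At each time $i$, toss a fresh coin $Y_i\sim\mathrm{Bernoulli}(\theta)$. If $X_i\in C$, draw $X_{i+1}$ from $\Phi$ when $Y_i=1$ and from $(\Pi(X_i,\cdot)-\theta\Phi)/(1-\theta)$ when $Y_i=0$. If $X_i\notin C$, draw it from $\Pi(X_i,\cdot)$. The law of $X$ is unchanged, and $(X,Y)$ is regenerative with atom $C\times\{1\}$ and stationary law $\mu\otimes\mathrm{Bernoulli}(\theta)$; see [10].

### Minimum Volume Set Estimation

Fix a $\sigma$-finite reference measure $\lambda$ and a level $\alpha\in(0,1)$. An MV-set $\Omega^*_\alpha$ minimizes $\lambda(\Omega)$ among the measurable sets with $\mu(\Omega)\ge\alpha$; see [6]. Given a class $\mathcal G\subset\mathcal E$ and a tolerance $\psi_n$, the estimator of [12] solves

$$\min_{\Omega\in\mathcal G}\lambda(\Omega)\quad\text{subject to}\quad\widehat\mu_n(\Omega)\ge\alpha-\psi_n,\qquad\text{where }\widehat\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}. \tag{3}$$

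Its accuracy is governed by

$$D_n=\sup_{\Omega\in\mathcal G}|\widehat\mu_n(\Omega)-\mu(\Omega)| .$$

## Main Results

Suppose first that $X$ is regenerative, and fix $p\ge2$. The hypotheses are those of [3].

**Assumption 1.** *There is a constant $c$ such that, for every finitely supported probability measure $Q$ and every $\zeta\in(0,1]$, the indicators of the sets in $\mathcal G$ can be covered by at most $c\,\zeta^{-p}$ balls of radius $\zeta$ in $L_1(Q)$.*

**Assumption 2.** *The moments $\mathbb E_\nu[\tau_A^p]$ and $\mathbb E_A[\tau_A^p]=\|L_1\|_p^p$ are finite.*

Taking $\zeta=1$ shows that $c\ge1$. As is implicit in [3], suprema over $\mathcal G$ are taken to be measurable. This is automatic when $\mathcal G$ is countable.

For $n\ge1$, put $N=\lceil n/m\rceil$, so that $N\le n$ and $0\le Nm-n\le m$. Define

$$Z=\sup_{\Omega\in\mathcal G\cup\{E\}}\Big|\sum_{j=1}^N S_j(\Omega)-Nm\,\mu(\Omega)\Big|,\qquad W_n=2(Z+m),\qquad T=\sum_{j=1}^N L_j .$$

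These $N$ blocks belong to the infinite trajectory and may end before or after time $n$.

**Lemma 1.** *Almost surely, $nD_n\le\tau_A+W_n$.*

*Proof of Lemma 1.* Fix $\Omega\in\mathcal G$ and let $M(a,b)$ count the times $i\in(a,b]$ with $X_i\in\Omega$. Consider the five numbers

$$n\widehat\mu_n(\Omega)=M(0,n),\quad M(\tau_A,\tau_A+n),\quad M(\tau_A,\tau_A+T)=\sum_{j=1}^NS_j(\Omega),\quad Nm\,\mu(\Omega),\quad n\mu(\Omega).$$

Shifting a window by one step, or changing its length by one, changes its count by at most one. The four successive gaps are therefore at most $\tau_A$, $|T-n|$, $Z$ and $m$. Taking $\Omega=E$ in the definition of $Z$ gives $|T-Nm|\le Z$, hence $|T-n|\le Z+m$. Adding the gaps proves the claim. □

The next proof uses Khintchine's inequality: for independent uniform signs $\epsilon_j$, real numbers $a_j$ and $q\ge2$,

$$\Big(\mathbb E\Big|\sum_j\epsilon_ja_j\Big|^q\Big)^{1/q}\le\sqrt q\,\Big(\sum_ja_j^2\Big)^{1/2}. \tag{4}$$

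To check it, let $k=\lceil q/2\rceil\le q$ and expand the moment of order $2k$. No term decreases when the signs are replaced by standard Gaussians. This moment is therefore at most $1\cdot3\cdots(2k-1)\,(\sum_j a_j^2)^k\le k^k(\sum_j a_j^2)^k$.

**Lemma 2.** *Under Assumptions 1–2, for every $n\ge1$ and $q\ge p$,*

$$\|W_n\|_p\le10\,\kappa\sqrt n\,\|L_1\|_p,\qquad\text{where }\kappa=\sqrt q\,\big(2c\,n^{p/2}\big)^{1/q}\ge 1 .$$

*Proof of Lemma 2.* Let $\mathcal F$ be the set of indicators of the sets in $\mathcal G\cup\{E\}$. All sums over $j$ run from $1$ to $N$.

**Symmetrization.** Let $(S_j')$ be an independent copy of $(S_j)$, let $(\epsilon_j)$ be uniform signs independent of each other and of both sequences, and put $R=\sup_{f\in\mathcal F}|\sum_j\epsilon_jS_j(f)|$. By (1) and Jensen's inequality,

$$\|Z\|_p\le\Big\|\sup_{f\in\mathcal F}\Big|\sum_j(S_j-S_j')(f)\Big|\Big\|_p=\Big\|\sup_{f\in\mathcal F}\Big|\sum_j\epsilon_j(S_j-S_j')(f)\Big|\Big\|_p\le2\|R\|_p .$$

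The equality holds because exchanging $S_j$ and $S_j'$ preserves the joint law.

**One net.** Fix the blocks and put $V=(\sum_jL_j^2)^{1/2}$. By the Cauchy–Schwarz inequality, $T\le\sqrt n\,V$. Apply Assumption 1 with $Q=T^{-1}\sum_jS_j$ and $\zeta=n^{-1/2}$, and add the constant function $1$ to the centres. This gives an $n^{-1/2}$-net $\mathcal H$ of $\mathcal F$ with at most $2c\,n^{p/2}$ elements. Clipping them to $[0,1]$ only brings them closer to the indicators, so we may assume $0\le S_j(h)\le L_j$ for $h\in\mathcal H$.

Replacing $f\in\mathcal F$ by its nearest $h\in\mathcal H$ changes $\sum_j\epsilon_jS_j(f)$ by at most $T\,Q(|f-h|)\le V$. Write $\mathbb E_\epsilon$ for expectation over the signs alone. Bounding the maximum over $\mathcal H$ by a sum of $q$-th powers and using (4), we get

$$(\mathbb E_\epsilon R^p)^{1/p}\le(\mathbb E_\epsilon R^q)^{1/q}\le V+\Big(\sum_{h\in\mathcal H}\mathbb E_\epsilon\Big|\sum_j\epsilon_jS_j(h)\Big|^q\Big)^{1/q}\le V+\kappa V\le2\kappa V .$$

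The blocks are fixed here, so the larger exponent $q$ requires no further moments of their lengths.

**Integration over the blocks.** The triangle inequality in $L^{p/2}$ gives $\|V\|_p^2=\|\sum_jL_j^2\|_{p/2}\le n\|L_1\|_p^2$. Hence $\|Z\|_p\le4\kappa\sqrt n\,\|L_1\|_p$. Since $m=\mathbb E[L_1]\le\|L_1\|_p$, the lemma follows. □

We can now prove the main theorem. Inequality (6) is the conclusion of [3, Theorem 1], and (5) is a sharper form of it.

**Theorem 1.** *Let Assumptions 1–2 hold with $p\ge2$, and take any constants*

$$K_1\ge2^p\,\mathbb E_\nu[\tau_A^p],\qquad K_3\ge(20p)^p\,c\,\mathbb E_A[\tau_A^p],\qquad K_2,K_4\ge0 .$$

*Let $\delta_1,\dots,\delta_4>0$ have sum $\delta<1$. For every $n\ge1$, with probability at least $1-\delta$,*

$$D_n\le\max\left[\Big(\frac{K_1}{\delta_1n^p}\Big)^{1/p},\ \Big(\frac{K_3}{\delta_3n^{p/2-1}}\Big)^{1/p}\right], \tag{5}$$

*and consequently*

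$$D_n\le\max\left[\Big(\frac{K_1}{\delta_1n^p}\Big)^{\frac1p},\ \Big(\frac{K_2}{\delta_2n^p}\Big)^{\frac1p},\ \Big(\frac{K_3}{n^{-1}(n^{p/2}\delta_3-2^pK_3)}\Big)^{\frac1{2p}},\ \Big(\frac{K_4}{\delta_4n^{p/2-1}}\Big)^{\frac1{2p}}\right]. \tag{6}$$

*The third entry of (6) is read as $+\infty$ when its denominator is not positive.*

*Proof of Theorem 1.* Take $q=p^2/2\ge p$ in Lemma 2. Then $\kappa^p=2^{-p/2}p^p(2c)^{2/p}\,n\le p^pc\,n$, so

$$\mathbb E\big[(2\tau_A/n)^p\big]\le\frac{K_1}{n^p},\qquad\mathbb E\big[(2W_n/n)^p\big]\le\frac{K_3}{n^{p/2-1}} .$$

By Lemma 1, $D_n\le\max(2\tau_A/n,\,2W_n/n)$. Markov's inequality now gives (5) outside an event of probability at most $\delta_1+\delta_3$.

Let $x$ be the second entry of (5). Since $D_n\le1$, we may replace $x$ by $\min(1,x)\le\sqrt x$. As $\sqrt x$ is at most the third entry of (6), the theorem is proved. □

The following remarks compare this result with [3]. They are not used in the proof.

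**Remark 1 (Rate).** The right side of (6) is of order $n^{-(p-2)/(4p)}$, which does not tend to zero when $p=2$. The choice $q=\max\{p,\log(2c\,n^{p/2})\}$ gives $\kappa\le e\sqrt q$. Lemmas 1 and 2 then yield, for every $p\ge2$,

$$\|D_n\|_p\le\frac{\|\tau_A\|_p}{n}+10e\,\|L_1\|_p\sqrt{\frac qn}=O\Big(\sqrt{\frac{\log n}{n}}\Big).$$

**Remark 2 (Constants).** The proof in [3] lists $K_1=6^p\,\mathbb E_\nu[\tau_A^p]$. Its $K_3$ is $72e\,c\,(6\cdot360\cdot5760)^p$ times a moment factor, which arises there as $m^p\,\mathbb E_A[\tau_A^p]$ and is written $\mathbb E_A[\tau_A]^{2p}$. Theorem 1 admits these values for all $p\le6\cdot10^5$.

The listed values cannot be valid for every $p$, because growth faster than exponential in $p$ is unavoidable. Indeed, let $p$ be even, let $n=p/2$, and let the $X_i$ be i.i.d. uniform on $[0,1]$, so that $A=E$ and $\tau_A=1$. Partition $[0,1]$ into $p$ equal cells and let $\mathcal G$ consist of all unions of cells. Assumption 1 holds with $c=2^p$, and the union of the occupied cells shows that $D_n\ge1/2$. If every $K_i$ were at most $B^p$ for an absolute constant $B$, the right side of (6) with $\delta_i=1/8$ would be $O(p^{-1/4})$, a contradiction for large $p$.

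**Remark 3 (All sample sizes at once).** Like the proof in [3], Theorem 1 treats a fixed $n$. If $K_3\ge3(48p)^pc\,\mathbb E_A[\tau_A^p]$, then (5) and (6) hold for all $n$ on a single event of probability at least $1-\delta$.

To see this, note that $nD_n$ changes by at most one when $n$ increases by one. Hence $nD_n\le\tau_A+U_k$, where $k=\lfloor\sqrt n\rfloor$ and $U_k=W_{k^2}+2k$. Lemma 2 with $q=2p^2$ gives $\mathbb E[(2U_k)^p]\le K_3k^{p+1/2}/3$, so $\mathbb E\sum_{k\ge1}(2U_k)^p/k^{p+2}\le K_3$. With probability at least $1-\delta_3$, we thus have $(2U_k)^p\le K_3k^{p+2}/\delta_3\le K_3n^{p/2+1}/\delta_3$ for every $n$. The event used to bound $\tau_A$ does not depend on $n$.

The guarantee for MV-sets follows by the argument of [12].

**Theorem 2.** *In the setting of Theorem 1, let $\psi_n$ be the right side of (5) or of (6). With probability at least $1-\delta$, every solution $\widehat\Omega_n$ of (3) satisfies*

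$$\lambda(\widehat\Omega_n)\le\inf_{\Omega\in\mathcal G:\ \mu(\Omega)\ge\alpha}\lambda(\Omega)\qquad\text{and}\qquad\mu(\widehat\Omega_n)\ge\alpha-2\psi_n .$$

*Proof.* On the event $\{D_n\le\psi_n\}$, every $\Omega\in\mathcal G$ with $\mu(\Omega)\ge\alpha$ is feasible in (3), which gives the first inequality. On the same event, $\mu(\widehat\Omega_n)\ge\widehat\mu_n(\widehat\Omega_n)-\psi_n\ge\alpha-2\psi_n$. □

We turn to chains that satisfy (2) but need not have an atom. Let $\tau_C=\inf\{i\ge1:X_i\in C\}$.

**Assumption 3.** *Both $\|\tau_C\|_p$ and $s=\sup_{x\in C}(\mathbb E_x[\tau_C^p])^{1/p}$ are finite.*

**Theorem 3.** *Under (2) and Assumptions 1 and 3, the conclusions of Theorems 1 and 2 hold with*

$$K_1=2^p\Big(\|\tau_C\|_p+\frac{ps}{\theta}\Big)^p,\qquad K_3=\frac{(20p)^pc}{\theta}\Big(s+\frac{ps}\theta\Big)^p,\qquad K_2,K_4\ge0 .$$

*Proof.* We apply Theorem 1 to the split chain, with atom $A=C\times\{1\}$ and the sets $\Omega\times\{0,1\}$, $\Omega\in\mathcal G$. This changes neither $D_n$ nor $c$, so it remains to bound the moments of $\tau_A$.

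Let $\tau_C=\sigma_1<\sigma_2<\cdots$ be the visits to $C$ at positive times, and let $F_k=\{Y_{\sigma_i}=0\text{ for all }i<k\}$. Then

$$\tau_A\le\tau_C+\sum_{k\ge1}(\sigma_{k+1}-\sigma_k)\,\mathbb I_{F_k}.$$

The event $F_k$ has probability $(1-\theta)^{k-1}$ and is determined before the coin $Y_{\sigma_k}$ is tossed. Given the history up to that point, $X$ continues with kernel $\Pi$ from $X_{\sigma_k}\in C$. The $k$-th summand therefore has $L^p$ norm at most $s(1-\theta)^{(k-1)/p}\le s(1-\theta/p)^{k-1}$.

Summing gives $\|\tau_A\|_p\le\|\tau_C\|_p+ps/\theta$, whatever the initial law. Starting from $x\in C$ and restricting to $\{Y_0=1\}$, we also obtain $\theta\,\mathbb E_A[\tau_A^p]\le\mathbb E_x[\tau_A^p]\le(s+ps/\theta)^p$. □

## Conclusion

The deviation bound of [3] follows from one pathwise inequality and one moment estimate. Since indicators are bounded, replacing the observed path by a fixed number of blocks costs no more than the initial delay plus the difference in length. Up to rounding, that difference is the deviation of the block sum at $\Omega=E$, so it needs no separate analysis. The argument uses only i.i.d. blocks and formula (1), and therefore applies equally to non-Markovian regenerative sequences with i.i.d. cycles.
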